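\documentclass[prl,aps,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,bm,times}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eop}{\hfill$\square$\par\smallskip}
\begin{document}

\title{Globally Coupled Complex Riccati Equations:\\
A Short Proof of the Invariant Ansatz and Conditions for an Exact Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We derive the invariance of the Paz\'o--Cestnik ansatz for complex Riccati ensembles from one scalar identity. For Lorentzian heterogeneity and a positive quadratic coefficient, their three complex differential equations follow under their analyticity hypothesis. An example shows that this hypothesis cannot be dropped. Under a sign condition, their planar equation is exact for analytic zero-width data in an invariant half-plane. It also governs the long-time dynamics if the sign condition holds uniformly and the coefficients and initial density obey uniform bounds.
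\end{abstract}

\maketitle

\paragraph{Introduction.---}
Large heterogeneous populations can seldom be described exactly by a few ordinary differential equations (ODEs). The best known exceptions are the phase oscillators treated by Ott and Antonsen \cite{OA08}, and quadratic integrate-and-fire (QIF) neurons, which obey exact firing-rate equations (FREs) \cite{MPR15}. Related reductions exist for agents on spheres \cite{CGO19} and for identical complex Riccati units \cite{CM24,MD26}.

Paz\'o and Cestnik \cite{PC25} extended this theory to heterogeneous complex Riccati equations. Their result has two steps. First, a family of bell-shaped densities is invariant, with explicit equations for its center and width. They state these equations without derivation. Second, Lorentzian heterogeneity leads to three complex ODEs, provided the center is analytic in the heterogeneity parameter and a contour integral at infinity vanishes. They support these two conditions by phase-plane arguments, and leave open whether the ODEs are exact.

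The invariance can be explained by group theory. Riccati flows consist of M\"obius maps, and these permute the densities in question \cite{DS88,KM14}. The same mechanism operates on the circle \cite{MMS09}, on spheres \cite{LMS21} and on the line \cite{BT26}. In the version of Ref.~\cite{KM14}, one lifts the density to a sphere in $\mathbb C^2$ and factors a matrix into triangular and unitary parts. The equations of motion must then still be extracted from the factors.

In this Letter we obtain the invariance, with those equations, from a single cancellation. The three ODEs follow under the hypothesis of Ref.~\cite{PC25}. At zero width, for data in an invariant half-plane, positivity replaces both phase-plane arguments, and no estimate at infinity is needed. The same cancellation also shows that the resulting planar equation describes the long-time dynamics, under uniform bounds stated below. Theorems 1 and 2 do not use the Supplemental Material.

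\paragraph{Complex Riccati ensembles.---}
The units obey
\begin{equation}
\dot z=az^2+bz+c .
\label{ric}
\end{equation}
The complex coefficients depend on a parameter $\bm\eta$, with probability density $G$, and depend continuously on time and on the mean field $Z$. As in Ref.~\cite{PC25}, the population is infinite, and $Z$ is the integral against $G$ of the mean of $z$ at fixed $\bm\eta$. In speaking of a solution, we require that this integral converge absolutely and that $Z(t)$ be continuous. Along a solution, the coefficients are thus continuous functions of time.

We recall the linearization
\begin{equation}
z=u_1/u_2,\qquad \dot u_1=bu_1+cu_2,\qquad \dot u_2=-au_1 ,
\label{lin}
\end{equation}
which continues trajectories through $z=\infty$. The initial points that reach infinity lie on a $C^1$ curve, a set of zero area. Hence a conditional density $\rho(z|\bm\eta;t)$ is determined by the continuity equation along finite trajectories,
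\begin{equation}
\frac{d\rho}{dt}=-2\re(2az+b)\,\rho .
\label{cont}
\end{equation}
Here $2\re(2az+b)$ is the divergence of the vector field \eqref{ric}.

\paragraph{Invariance of the ansatz.---}
We write the ansatz of Ref.~\cite{PC25} as
\begin{equation}
\rho=\frac1{\pi E^2},\qquad E=\frac{|z-q|^2+\alpha^2}{\alpha},
\label{ansatz}
\end{equation}
with center $q(\bm\eta,t)\in\mathbb C$ and width $\alpha(\bm\eta,t)>0$. Polar coordinates about $q$ show that $\rho$ has mass one and mean $q$, and that $\langle|z-q|\rangle=\pi\alpha/2$.

\smallskip
\textbf{Theorem 1.} \emph{For arbitrary complex $a,b,c$, the family \eqref{ansatz} is invariant. Its parameters obey}
\begin{subequations}
\label{qa}
\begin{align}
\dot q&=aq^2+bq+c-\bar a\alpha^2,\label{q}\\
\dot\alpha&=\re(2aq+b)\,\alpha,\label{al}
\end{align}
\end{subequations}
\emph{and the system is closed by $Z=\int G(\bm\eta)\,q(\bm\eta,t)\,d\bm\eta$.}

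\smallskip
\emph{Proof.} Let $q,\alpha$ solve \eqref{qa}, so that $\alpha$ stays positive, and let $z(t)$ be any trajectory. With $\xi=z-q$ and $\lambda=a(z+q)+b$,
\[
\dot\xi=\lambda\xi+\bar a\alpha^2,\qquad \dot\alpha=\re(\lambda-a\xi)\,\alpha .
\]
In the derivative of $|\xi|^2+\alpha^2$ the terms $\pm2\alpha^2\re(a\xi)$ cancel, leaving $2\re\lambda\,(|\xi|^2+\alpha^2)$. Therefore
\begin{equation}
\dot E/E=\re(\lambda+a\xi)=\re(2az+b).
\label{key}
\end{equation}
This is Eq.~\eqref{cont} for $\rho=1/(\pi E^2)$.

The solution of \eqref{qa} cannot blow up at a finite time $T$. Indeed, Eq.~\eqref{key} bounds $E$ near $T$ along the trajectory with $z(T)=0$, and
\begin{equation}
\alpha\le E,\qquad 2|z-q|\le E .
\label{amgm}
\end{equation}
The formula for $Z$ holds because $\rho$ has mean $q$.\eop

Equation \eqref{key} is a differential form of the classical transformation law of the hyperbolic Poisson kernel, on which Ref.~\cite{LMS21} is based.

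\paragraph{Reduction to ODEs.---}
For the rest of the Letter we adopt the setting of the reduction in Ref.~\cite{PC25}. The coefficients $a(Z,t)>0$ and $b(Z,t)=b_r+ib_i$ are common to all units, and
\[
c=\eta+i\Gamma+f(Z,t),\qquad f=f_r+if_i,
\]
with $\Gamma$ real. The real parameter $\eta$ has the Lorentzian density
\[
g(\eta)=\frac{\delta/\pi}{(\eta-\eta_0)^2+\delta^2},
\]
whose poles are $\eta_p=\eta_0\pm i\delta$. When $h=b_i/(2a)$ is $C^1$ along the solution, we put
\begin{equation}
\sigma=\Gamma+f_i-\frac{b_rb_i}{2a}+\dot h .
\label{sigma}
\end{equation}
For constant $h$, this is the quantity whose sign selects the pole in Ref.~\cite{PC25}. ``Analytic in a half-plane'' will always include continuity up to the real axis.

\smallskip
\textbf{Theorem 2.} \emph{Fix a sign $\pm$ and consider a solution of the form \eqref{ansatz}, or one of zero width ($\alpha=0$, $z=q$).}

(a) \emph{Assume, as in Ref.~\cite{PC25}, that $q(\cdot,t)$ is analytic in the half-plane $\pm\im\eta\ge0$, and that the integral of $gq$ over large semicircles there tends to zero. Assume also that $q,\alpha,\bar q$ continue analytically within it from a real interval to $\eta_p$, continuously in $(\eta,t)$. Then $Z=q(\eta_p,t)$. With $A$ and $Q$ the continued values of $\alpha$ and $\bar q$,}
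\begin{subequations}
\label{three}
\begin{align}
\dot Z&=aZ^2+bZ+\eta_p+i\Gamma+f-aA^2,\label{threeZ}\\
\dot A&=[a(Z+Q)+b_r]A,\\
\dot Q&=aQ^2+\bar bQ+\eta_p-i\Gamma+\bar f-aA^2 .
\end{align}
\end{subequations}

(b) \emph{Assume instead that the width is zero, that $h$ is $C^1$, and that $\pm\sigma\ge0$. Let $q(\cdot,0)$ be analytic in $\pm\im\eta\ge0$, with $\pm[\im q(\eta,0)+h(0)]>0$ there. Then $q(\cdot,t)$ stays analytic, $Z=q(\eta_p,t)$, and for $t\ge0$}
\begin{equation}
\dot Z=aZ^2+bZ+\eta_p+i\Gamma+f .
\label{planar}
\end{equation}

\emph{Proof.} (a) This step is as in Ref.~\cite{PC25}. The residue theorem gives $Z=q(\eta_p,t)$. Integrated in time, Eqs.~\eqref{qa} and the conjugate of \eqref{q} are identities between analytic functions of $\eta$. They persist at $\eta_p$, where they give \eqref{three}.

(b) Complex conjugation exchanges the two signs, so we take the upper one. The shift $w=z+ih$ turns Eq.~\eqref{ric} into
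\begin{equation}
\dot w=aw^2+b_rw+\eta+F,\qquad F=f_r+ah^2+i\sigma .
\label{normal}
\end{equation}
Linearize this equation as in \eqref{lin}, starting from $u_1=w(\eta,0)$ and $u_2=1$. Both $u_1$ and $u_2$ are analytic in $\im\eta\ge0$, and $I=\im(u_1\bar u_2)$ satisfies
\[
\dot I=b_rI+(\im\eta+\sigma)|u_2|^2\ge b_rI .
\]
So $I$ stays positive. Hence $u_2\ne0$, and $w=u_1/u_2$ is analytic with $y:=\im w>0$.

For $\epsilon>0$ put $w_\epsilon=w/(1-i\epsilon w)$. Since $y>0$, this function is analytic, with
\[
|w_\epsilon|\le\min(|w|,1/\epsilon),\qquad \im w_\epsilon>0 .
\]
Because $w_\epsilon$ is bounded, the residue theorem gives $\int gw_\epsilon\,d\eta=w_\epsilon(\eta_p,t)$. The existence of the mean field means that $gw$ is integrable, so dominated convergence as $\epsilon\to0$ yields
\begin{equation}
\int gw\,d\eta=w(\eta_p,t).
\label{mean}
\end{equation}
Thus $Z=q(\eta_p,t)$, which solves Eq.~\eqref{ric} at $\eta=\eta_p$.\eop

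Even if $gw$ is not integrable, Fatou's lemma applied to $\im w_\epsilon$ gives
\begin{equation}
\int gy\,d\eta\le y(\eta_p,t).
\label{fatou}
\end{equation}
The positivity of $I$ is Weyl's argument from Sturm--Liouville theory \cite{Weyl}, and it parallels the invariance of the unit disk in Ref.~\cite{OA08}. Equation \eqref{mean} is an instance of a theorem of Smirnov \cite{Duren}.

The hypothesis in part (a) cannot be omitted. Take $a=\Gamma=1$, $b=f=0$, $q(\eta,0)=0$ and $\alpha(\eta,0)=1$. We show in the Supplemental Material that
\begin{equation}
0\le\im Z(t)\le7t+o(t)\qquad(t\to0^+).
\label{counter}
\end{equation}
Equations \eqref{three} predict $\im Z=(1\pm\delta)t+o(t)$, which is wrong for both poles when $\delta>6$. The six-dimensional system is therefore not exact on the whole family \eqref{ansatz}. We also show that if $q$ is analytic with polynomial growth, uniformly on a time interval, then the width must vanish.

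\paragraph{Asymptotic dynamics.---}
Paz\'o and Cestnik argued that Eq.~\eqref{planar} describes the attractors, since $A$ should decay in \eqref{three}. We do not study that decay. Instead we control the ensemble itself by Eq.~\eqref{key}, with no analyticity assumption. For attraction results concerning one-dimensional units, see Refs.~\cite{OA09,PCP23}. Below, $C$ denotes positive constants independent of $\eta$ and $t$.

\smallskip
\textbf{Theorem 3.} \emph{Consider a solution on $t\ge0$ along which $h$ is $C^1$ and $a,1/a,b,f,\sigma,1/\sigma$ are bounded. Let $\pm$ be the sign of $\sigma$, and suppose that}
\begin{equation}
\rho(z|\eta;0)\le C(1+|z|^2)^{-2}.
\label{init}
\end{equation}
\emph{Then $Z(t)-W(t)=O(1/t)$ for a solution $W$ of}
\[
\dot W=aW^2+bW+\eta_p+i\Gamma+f,
\]
\emph{with coefficients evaluated at $(Z(t),t)$. If $\rho$ has the form \eqref{ansatz}, then also $\int g\alpha\,d\eta=O(1/t)$.}

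\smallskip
Condition \eqref{init} holds for the ansatz whenever $q$, $\alpha$ and $1/\alpha$ are initially bounded in $\eta$.

\smallskip
\emph{Proof.} Take the upper sign and work in the coordinates of Eq.~\eqref{normal}. With the same coefficients, let $w(\eta,t)$ be the trajectory starting at $-1+i$, and let $\rho_*$ be the ansatz starting from $q_*=0$, $\alpha_*=1$. Evaluate the function $E$ of $\rho_*$ at $w$. For real $\eta$ we have $\dot y=\re(2aw+b_r)y+\sigma$. Comparison with \eqref{key} gives
\begin{equation}
\frac Ey=\frac{E(0)}{y(0)}\exp\Big(-\int_0^t\frac\sigma y\,ds\Big),
\label{lyap}
\end{equation}
where $E(0)/y(0)=3$.

The ratio $\rho/\rho_*$ is constant along trajectories, so $\rho\le C\rho_*$ at all times. By \eqref{amgm}, the $\rho$-average at fixed $\eta$ obeys
\[
\langle|z-w|\rangle\le C\big(|q_*-w|+\tfrac\pi2\alpha_*\big)\le CE\le Cy .
\]
In view of \eqref{fatou} and the existence of $Z$, the function $gw$ is integrable. Hence \eqref{mean} applies, and $W=w(\eta_p,t)$ satisfies $|Z-W|\le C\int gE\,d\eta$. In the Supplemental Material we integrate \eqref{lyap} and find
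\begin{equation}
\int gE\,d\eta\le C/t\qquad(t\ge1).
\label{decay}
\end{equation}
For an ansatz density, $\frac\pi2\alpha=\langle|z-q|\rangle\le2\langle|z-w|\rangle$, which gives the last claim.\eop

Suppose in addition that $Z$ is bounded and that $a,b,f$ have no explicit time dependence. Then $W$ and $\dot W$ are bounded at large times. By the Arzel\`a--Ascoli theorem, every sequence of translates $Z(t_n+\cdot)$ with $t_n\to\infty$ has a locally uniformly convergent subsequence. Passing to the limit in the integrated equation for $W$ shows that every such limit solves the closed equation \eqref{planar}. In this sense the planar system is exact on the attractors.

\paragraph{Firing-rate equations for clustered neurons.---}
The clusters of QIF neurons in Ref.~\cite{PC25} have mean voltages $v_j$ and rates $r_j$, with population averages $V$ and $R$. With chemical coupling $J$ and electrical coupling $g_e$ written together, the model is
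\begin{align*}
\dot v_j&=v_j^2-\nu^2r_j^2+\eta_j+JR+g_e(V-v_j),\\
\dot r_j&=2v_jr_j+\Delta/\pi-g_er_j .
\end{align*}
Here $\Delta>0$, and $\nu=(\pi^2-\kappa)^{1/2}$ for an internal coupling $\kappa<\pi^2$. For $z_j=v_j+i\nu r_j$ one has $a=1$, $b=-g_e$, $f=JR+g_eV$ and $\sigma=\Gamma=\nu\Delta/\pi>0$. The invariant half-plane consists of the states with positive firing rate. Equation \eqref{planar} becomes
\begin{align*}
\dot V&=V^2-\nu^2R^2+\eta_0+JR,\\
\dot R&=2VR+\Delta/\pi+\delta/\nu-g_eR .
\end{align*}
Setting $g_e=0$ or $J=0$ gives the two sets of FREs of Ref.~\cite{PC25}. By Theorem 2(b), they hold at all times if, for example, the clusters start from a common state with positive rate. By Theorem 3, they hold for every limit trajectory of a solution with bounded $(V,R)$ and initial density \eqref{init}.

\paragraph{Conclusions.---}
The invariance of the ansatz comes down to the identity \eqref{key}. The planar reduction comes down to the invariance of a half-plane, and comparing $E$ with the height $y$ in that half-plane gives attraction. The six-dimensional system holds under the analyticity hypothesis with which it was proposed, and can fail without it. We have worked directly in the thermodynamic limit. Convergence of finite ensembles, and existence of self-consistent solutions for general initial densities, are not addressed.

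\clearpage
\onecolumngrid
\begin{center}
{\large Supplemental Material}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

We use the coordinates of Eq.~\eqref{normal}, with $\sigma\ge0$, on a time interval where $a,1/a,b_r,F$ are bounded. As in the proof of Theorem 3, $w=x+iy$ is the solution with $w(\eta,0)=-1+i$. The constants $C$ are also independent of the scale $k$ used below.

\section{Decay of the width}

\subsection{An invariant disk}

Let $m=\frac12\inf a$, and let $\eta$ be either $-mk^2$ or $mk^2(-1+i)$. In both cases
\[
|ak^2+\eta|^2\le(a^2-2am+2m^2)k^4\le(a-m/2)^2k^4 .
\]
Write Eq.~\eqref{normal} as $\dot w=a(w-k)(w+k)+(ak^2+\eta)+b_rw+F$. On the circle $|w+k|=k$ we have $\re(w-k)\le-k$ and $|w|\le2k$. Hence, on that circle,
\[
\frac d{dt}|w+k|\le-ak^2+(a-m/2)k^2+Ck<0
\]
for all $k\ge k_0$, with some $k_0>1$. The point $-1+i$ lies inside the circle, so
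\begin{equation}
|w(\eta,t)|\le2k\qquad\text{for these two values of $\eta$ and all $t$.}
\label{disk}
\end{equation}
Now apply \eqref{fatou} to the Lorentzian with pole $mk^2(-1+i)$. That density is at least $1/(Ck^2)$ on $|\eta|\le k^2$, and therefore
\begin{equation}
\int_{|\eta|\le k^2}y\,d\eta\le Ck^3\qquad(k\ge k_0).
\label{mass}
\end{equation}

\subsection{Time average of the height}

We use a Pr\"ufer-type angle. For real $\eta$ with $|\eta|\le k^2$,
\[
\frac d{dt}\arg(w+ik)=ay-ak+\im\frac{\eta-ak^2+b_rw+F}{w+ik}\ge ay-Ck ,
\]
because $|w+ik|\ge\max(k,|w|)$. The angle stays in $(0,\pi)$, so $\int_0^ty\,ds\le Ckt$ for $t\ge1$. In Theorem 3, $\sigma$ is bounded below by a positive constant. The Cauchy--Schwarz inequality then gives
\begin{equation}
\int_0^t\frac\sigma y\,ds\ge\frac{t^2\inf\sigma}{\int_0^ty\,ds}\ge\frac t{Ck}.
\label{rate}
\end{equation}

\subsection{Summation}

Put $k_n=2^nk_0$. Split the real line into the interval $|\eta|\le k_0^2$ and the shells $k_{n-1}^2<|\eta|\le k_n^2$, $n\ge1$. On the $n$th piece, $g\le Ck_n^{-4}$. Equations \eqref{lyap}, \eqref{mass} and \eqref{rate} give
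\[
\int gE\,d\eta\le C\sum_{n\ge0}\frac{e^{-t/(Ck_n)}}{k_n}
\le C\sum_{k_n\ge t}\frac1{k_n}+C\sum_{k_n<t}\frac{k_n}{t^2}\le\frac Ct ,
\]
where we used $e^{-s}\le\min(1,s^{-2})$. This proves Eq.~\eqref{decay}.

\section{Existence of the mean field}

Suppose that $a$ is $C^1$ in time. We show that the mean-field integral converges absolutely, uniformly on compact time intervals, for two kinds of $\eta$-independent initial data: a point of the upper half-plane, or an ansatz density.

Consider $w$ first. As $\eta\to-\infty$, Eq.~\eqref{disk} gives $|w|\le C|\eta|^{1/2}$, which is integrable against $g$. For $\eta\ge1$, the quantity $H=(a|w|^2+\eta)/y$ satisfies
\[
\dot H=\frac{(\dot a+2ab_r)|w|^2+2ax\re F}{y}+2a\sigma-\Big(b_r+\frac\sigma y\Big)H\le C(H+1).
\]
Thus $H\le C\eta$ on a compact time interval, and $|w|\le C(\eta y)^{1/2}$. By \eqref{mass} and Cauchy--Schwarz, the positive half of the $n$th shell contributes at most
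\[
Ck_n^{-4}\,k_n\,(k_n^2\,k_n^3)^{1/2}=Ck_n^{-1/2}
\]
to $\int g|w|\,d\eta$. These bounds are summable.

Equation \eqref{lyap} holds for any ansatz solution and any trajectory in the upper half-plane. Together with \eqref{amgm}, it gives $|q-w|\le Cy$ for an $\eta$-independent initial ansatz. For a trajectory $\tilde w$ from another $\eta$-independent point of the half-plane, comparison with the same $q$ gives $|\tilde w-w|\le C(y+\im\tilde w)$. Absolute convergence follows from \eqref{fatou}. It is uniform for $q$ by \eqref{mass}. It is uniform for $\tilde w$ too: a constant real translation of $\tilde w$ preserves the form of \eqref{normal} and moves the initial point into $x<0$, where the proof of \eqref{mass} applies after increasing $k_0$.

This gives a converse to Theorem 2(b). Take a solution of \eqref{planar} along which $a$ and $h$ are $C^1$ and $\pm\sigma\ge0$, with $\pm[\im Z(0)+h(0)]>0$. Start all units at $Z(0)$ and drive them with the coefficients of that solution. By \eqref{mean} their mean is $Z(t)$, so they form a self-consistent ensemble.

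In particular, the term $\dot h$ in \eqref{sigma} is needed. For $a=1$, $b=4it$, $\Gamma=-1$ and $f=-4t^2$ we have $\sigma=1$. Units starting at $z=i$ then obey \eqref{planar} with the upper pole, although $\Gamma+f_i-b_rb_i/(2a)=-1$.

\section{Limits of the six-dimensional system}

\subsection{A counterexample}

Let $a=\Gamma=1$, $b=f=0$, $q(\eta,0)=0$ and $\alpha(\eta,0)=1$. By the previous section, $Z$ exists and is continuous. For $q=\beta+i\gamma$, Eqs.~\eqref{qa} read
\[
\dot\beta=\beta^2-\gamma^2-\alpha^2+\eta,\qquad
\dot\gamma=2\beta\gamma+1,\qquad
\dot\alpha=2\beta\alpha .
\]
Hence $\gamma=\alpha\int_0^tds/\alpha\ge0$.

If $\eta\le0$, then $\dot\beta<0$ whenever $\beta=0$. So $\beta\le0$ throughout, and $\gamma\le t$.

If $\eta>0$, put $U=(|q|^2+\alpha^2+\eta+1)/\alpha$. Then $\dot U=2(\gamma-\beta)/\alpha\le2U$ and $U(0)=\eta+2$, so
\[
1/\alpha\le U/(\eta+1)\le2e^{2t}.
\]
Also $\alpha\le E\le3y$, by \eqref{amgm} and \eqref{lyap}. Thus $\gamma\le6te^{2t}y$.

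Averaging over $\eta$ and using \eqref{fatou}, we obtain
\[
0\le\im Z(t)\le t+6te^{2t}y(\eta_0+i\delta,t)=7t+o(t).
\]
This is Eq.~\eqref{counter}. On the other hand, system \eqref{three} starts from $(Z,A,Q)=(0,1,0)$, where Eq.~\eqref{threeZ} gives $\im\dot Z=1\pm\delta$.

\subsection{Analyticity with polynomial growth forces zero width}

Suppose that, on some time interval, $q$ is analytic in a half-plane, continuous in $(\eta,t)$, and bounded by a fixed polynomial in $|\eta|$. By Eq.~\eqref{q}, for real $\eta$,
\[
\int_{t_1}^{t_2}a\alpha^2\,dt=\int_{t_1}^{t_2}(aq^2+b_rq+\eta+F)\,dt-q(\eta,t_2)+q(\eta,t_1).
\]
The right side is analytic in the half-plane, and the left side shows that it is real on the axis. By Schwarz reflection and Liouville's theorem it is a polynomial, of degree bounded independently of $t_1$ and $t_2$. Differentiating its Lagrange interpolation formula in $t_2$ shows that $\alpha^2$ is a polynomial in $\eta$ of bounded degree. Its coefficients are $C^1$ in $t$, since $\alpha(\eta,\cdot)$ is $C^1$ for each real $\eta$.

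If $\alpha\not\equiv0$, take the highest coefficient that is not identically zero, and a compact time interval on which it does not vanish. With $\beta=\re q$, the quantity $2a\beta+b_r=\partial_t(\alpha^2)/(2\alpha^2)$ stays uniformly bounded on that interval as $\eta\to-\infty$. But then
\[
\dot\beta\le a\beta^2+b_r\beta+\eta+\re F\longrightarrow-\infty
\]
uniformly on the interval, which contradicts the boundedness of $\beta$. Hence $\alpha\equiv0$.

\end{document}
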